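# An Activation Dichotomy for Learning Real-Valued Neural Networks using Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which standard activations allow a Lipschitz neural network of fixed size, with Gaussian inputs and real-valued labels, to hide its weights from general statistical query (SQ) algorithms. Piecewise linear activations hide nothing. For every ReLU network $f$, of any depth and with any biases, the matrix $\mathbb E[e^{tf(x)}(xx^\top-I)]$ spans all the directions that $f$ uses, for all $t$ outside a discrete set. Moreover, $\mathbb E[\nabla f\nabla f^\top]$ is a linear combination of boundedly many matrices $\mathbb E[f^p(xx^\top-I)]$. Every other standard activation, including sigmoid, softplus and GELU, gives networks of size $S$ and constant depth whose SQ complexity is $n^{\Omega(\sqrt S)}$ at an accuracy independent of the dimension $n$. At inverse polynomial accuracy, we prove an $n^{\Omega(m)}$ general SQ lower bound for one-layer ReLU networks with $m$ units and exact labels.

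## 1 Introduction

How much does the output of a small neural network reveal about its weights? Goel, Gollakota, Jin, Karmalkar and Klivans [GGJKK20] showed that it can reveal very little to gradient descent on the square loss. Learning a one-layer network with $m$ units under $\mathcal N(0,I_n)$ from inner-product queries costs $n^{\Omega(\log m)}$, a bound improved to $n^{\Omega(m)}$ in [DKKZ20]. These bounds hold at an accuracy depending only on $m$, and they treat ReLU and sigmoid alike.

Goel et al. also sought to rule out general statistical queries. They succeeded for $\pm1$ labels, and explained why orthogonality cannot suffice for real-valued labels. We study real-valued labels in the regime where the size is fixed and the dimension grows. Here the answer depends on the activation.

**Our Results.** We call an activation *standard* if it is shaped like a rectifier or like a sigmoid (Definition 2.1). The *cost* of an SQ algorithm is its number of queries divided by its tolerance.

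**Theorem 1.1 (informal).** *Let $\sigma$ be standard, and consider $1$-Lipschitz $\sigma$-networks with $S$ units under $\mathcal N(0,I_n)$.*

*(a) If $\sigma$ is piecewise linear, they can be learned to error $\epsilon$ from $n\,\epsilon^{-\gamma(S)}$ samples, or at SQ cost $n^{O(1)}\epsilon^{-\gamma(S)}$. One non-adaptive spectral step finds the relevant directions, even under additive noise of unknown distribution.*

*(b) Otherwise, for some $\epsilon>0$ independent of $n$, every SQ algorithm has cost $n^{\Omega(\sqrt S)}$. This holds for constant depth and for labels that are correct to any prescribed number of digits. For the sigmoid the bound is $n^{\Omega(S)}$, with exact labels.*

Part (a) rests on a structural theorem that needs no genericity assumption.

**Theorem 1.2 (informal).** *For every ReLU network $f$ and all real $t$ outside a discrete set, the range of $\mathbb E[e^{tf(x)}(xx^\top-I)]$ is exactly the subspace on which $f$ depends. There is also a polynomial $T$, of degree bounded in terms of the size, with*
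$$\mathbb E[T(f(x))(xx^\top-I)]=\mathbb E[\nabla f(x)\nabla f(x)^\top].$$

So a ReLU network is never independent of a direction that it uses, in contrast to a parity. Up to a constant factor, the first matrix is the gradient at $A=0$ of the square loss of the model $x^\top Ax-\operatorname{tr}A$ against the labels $e^{ty}$. Once the labels are exponentiated, a single population gradient step exposes the whole relevant subspace.

The exponent of $1/\epsilon$ in Theorem 1.1(a) must grow with the size, even for one hidden layer.

**Theorem 1.3 (informal).** *Fix $m$. Learning $1$-Lipschitz one-layer ReLU networks with $m$ biased units to error $n^{-2}$, from exact labels, has SQ cost $n^{\Omega(m)}$.*

**Our techniques.** We integrate $e^{tf}$ against the Gaussian density over every face of every linear region of $f$. These integrals satisfy a triangular system of differential equations in $t$. Our key lemma says that their linear relations over $\mathbb R(t)$ are generated by relations with constant coefficients. Stein's identity writes $\mathbb E[e^{tf}(xx^\top-I)]$ as $t^2\,\mathbb E[e^{tf}\nabla f\nabla f^\top]$ plus $t$ times boundary terms. By the lemma, these two parts cannot cancel.

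For the lower bounds we show that cancellation becomes possible once the pieces have higher degree. We build a Lipschitz, piecewise quartic function on $\mathbb R^4$ such that conditioning on its value leaves any prescribed number of Gaussian moments unchanged. Any standard activation with curvature can approximate this function arbitrarily well at a fixed size.

**Scope.** Our exponent $\gamma(S)$ is doubly exponential in $S$. The networks in Theorem 1.1(b) have between four and nine hidden layers. Their weights grow with $n$ and with the label precision, although the functions remain $1$-Lipschitz. We do not settle one-layer sigmoid networks at fixed accuracy.

**Related Work.** Hardness of real-valued learning is known for networks whose size grows with $n$. See [SVWX17] for Lipschitz queries, [CGKM22] for two hidden layers with exact labels, and [LZZ25] for one hidden layer with small noise. Damian et al. [DPLB24] introduced the generative exponent and constructed smooth link functions for which it is arbitrarily large. Those links are not given by networks of fixed size. The passage from moment matching to SQ hardness is due to [DKS17], and was extended to singular distributions in [DKRS23, DIKR25]. We include a proof of the version we need.

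**Positive Results.** Chen, Klivans and Meka [CKM21] learn bias-free ReLU networks in time polynomial in $n$ and exponential in $1/\epsilon$. This was extended to positively homogeneous Lipschitz functions in [DIKR25]. Damian, Lee and Bruna [DLB25] bound the generative leap exponent of piecewise linear links, including networks with biases. They obtain $O(n)$ samples with a link-dependent constant. All three methods find directions in rounds, conditioning on those already found, and [CKM21] discusses the difficulty of avoiding this.

One-step spectral estimators go back to Li [Li92], and the use of powers of the label to Yin and Cook [YC02]. Modern analyses of them, and of one gradient step, recover the full subspace only under a nondegeneracy hypothesis [DLS22, KZM25, DDMKL25]. Theorem 1.2 shows that a ReLU network always has a nondegenerate Hessian after exponentiation. Differential equations for Gaussian measures of polyhedra are classical (see [Koy16]), and Corollary 3.5(ii) uses the determinant argument familiar from Shidlovsky's lemma.

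## 2 Preliminaries

Expectations and $L^p$ norms are taken under the standard Gaussian. Its density is $\varphi$, and $h_\alpha$ are the orthonormal Hermite polynomials.

A *$\sigma$-network of size $S$* has $S$ units, each applying $\sigma$ to an affine function of the input and of earlier units. Its output is an affine function of the input and the units. The *relevant subspace* $U$ of a network $f$ is the smallest subspace with $f(x)=f(P_Ux)$. It has dimension at most $S+1$. For Lipschitz $f$ it is the range of
$$\Gamma=\mathbb E[\nabla f\nabla f^\top].$$

**Definition 2.1 (Standard activations).** An activation $\sigma$ is *standard* if it is Lipschitz, is $C^2$ outside a finite set, and satisfies one of the following.

- **(R)** $\sigma(t)/t$ has distinct limits as $t\to\pm\infty$.
- **(S)** $\sigma(t)$ has distinct finite limits as $t\to\pm\infty$, and $t\sigma'(t)$ is bounded.

It is *curved* if it is not piecewise linear.

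ReLU, leaky ReLU and hard tanh are piecewise linear. Sigmoid, tanh, softplus, ELU, GELU, SiLU and hard swish are curved. A piecewise linear standard activation is an affine combination of finitely many ReLUs, so on that side it suffices to treat ReLU.

**The SQ model.** A query is a measurable function $\psi:\mathbb R^n\times\mathbb R\to[-1,1]$. The oracle returns $\mathbb E[\psi(x,y)]$ to within the tolerance $\tau$. An algorithm making $Q$ queries has cost $Q/\tau$. It *learns to error $\epsilon$* if, for every target $f$ and every valid oracle, it outputs $\hat f$ with $\|\hat f-f\|_2\le\epsilon$ with probability at least $2/3$.

**Definition 2.2 (Moment matching).** A function $\Phi:\mathbb R^r\to[-1,1]$ is *$(k,\mu)$-matching* if
$$|\mathbb E[h_\alpha(z)\,T(\Phi(z))]|\le\mu$$
for all $1\le|\alpha|<k$ and all measurable $T$ with $|T|\le1$.

We use Brouwer's theorem in the following form. If $H$ is continuous on the cube $\|c\|_\infty\le\rho$ and satisfies $\|H(c)-c\|_\infty\le\rho$ there, then $H$ has a zero.

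## 3 ReLU Networks Reveal Every Direction

Put $q=2^{4S+2}$ and $N=q(q+3)/2$, and define
$$M(t)=\mathbb E[e^{tf(x)}(xx^\top-I)],\qquad M_p=\mathbb E[f(x)^p(xx^\top-I)].$$

**Theorem 3.1.** *Let $f$ be a ReLU network of size $S$ with relevant subspace $U$.*

*(a) The range of $M(t)$ is $U$ for all real $t$ outside a discrete set.*

*(b) $\Gamma\in\operatorname{span}\{M_1,\dots,M_N\}$.*

All these matrices are symmetric and vanish on $U^\perp$. We therefore restrict $f$ to $U\cong\mathbb R^r$, where $r\le S+1$, and write $z$ for its argument.

**Definition 3.2 (Graded systems).** A *graded system* is a finite system of differential equations
$$X_F'(t)=(a_F+tb_F)X_F(t)+\sum_E\alpha_{FE}X_E(t)\tag{1}$$
with real constants $a_F,b_F,\alpha_{FE}$, such that $\alpha_{FE}\ne0$ only if $b_E<b_F$. Let $\mathcal X$ be the set of real linear combinations of the coordinates of a solution of some graded system.

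The set $\mathcal X$ is closed under sums, by taking disjoint unions of systems. It is closed under products, because the functions $X_F\tilde X_G$ solve a graded system with $b_{(F,G)}=b_F+\tilde b_G$.

**Lemma 3.3.** *Let $\Omega$ be $\mathbb R^r$ or a cube, and let $\Theta$ be a symmetric matrix. There are a solution $X$ of a graded system of dimension at most $q$, and constant vectors $w,\kappa$, such that*
$$J(t):=\mathbb E[e^{tf}(\nabla f\cdot\Theta z)\mathbf 1_\Omega]=(tw+\kappa)\cdot X(t),$$
$$w\cdot X(t)=\mathbb E[e^{tf}(\nabla f\cdot\Theta\nabla f)\mathbf 1_\Omega].$$
*Moreover, $\alpha_{FE}^2=b_F-b_E$ whenever $\alpha_{FE}\neq0$.*

*Proof.* Partition $\Omega$ according to which units have a strictly positive input. Call the closures of the full-dimensional parts *cells*. There are at most $2^S$ cells. Each is a polyhedron defined by at most $S+2r$ inequalities, and $f$ is affine on it. Our indices are the nonempty faces of the cells, including the cells themselves, listed separately for each cell. There are at most $2^{2S+2r}\le q$ of them.

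On a face $F$ write $f(z)=a_F+v_F\cdot z$ with $v_F$ parallel to $F$. Let
$$X_F(t)=\int_Fe^{tf}\varphi,$$
using Lebesgue measure of dimension $\dim F$. For a facet $E$ of $F$, let $\nu_{FE}$ be its outer unit normal within $F$. If $c$ is parallel to $F$, the divergence theorem for the field $c\,e^{tf}\varphi$ gives
$$\int_F(c\cdot z)e^{tf}\varphi=t(c\cdot v_F)X_F-\sum_E(c\cdot\nu_{FE})X_E.\tag{2}$$

Since $X_F'=\int_Ffe^{tf}\varphi$, taking $c=v_F$ gives (1) with $b_F=|v_F|^2$ and $\alpha_{FE}=-v_F\cdot\nu_{FE}$. The vector $v_E$ is the projection of $v_F$ onto the directions of $E$. Hence $b_F-b_E=\alpha_{FE}^2$, and the system is graded.

Finally, apply (2) to each cell $C$ with $c=\Theta v_C$, and sum over the cells. This gives the two formulas, with $w_C=v_C\cdot\Theta v_C$ on cells, $\kappa_E=-\Theta v_C\cdot\nu_{CE}$ on their facets, and all other entries zero. ∎

Fix a graded system. For a vector $\ell$ of rational functions of $t$, define
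$$(D\ell)_E=\ell_E'+(a_E+tb_E)\ell_E+\sum_F\ell_F\alpha_{FE}.$$
Then $(\ell\cdot X)'=(D\ell)\cdot X$ for every solution $X$.

**Lemma 3.4.** *Every $\mathbb R(t)$-linear space of such vectors that is closed under $D$ has a basis of constant vectors.*

*Proof.* Order the indices so that $b$ is nonincreasing. Then $\alpha_{FE}\ne0$ implies $F<E$. Take the reduced row echelon basis $(\ell^P)$, indexed by its pivots. Thus $\ell^P$ equals $1$ at $P$, and vanishes before $P$ and at all other pivots.

We show that $\ell^P_E$ is constant, by downward induction on $P$ and, for fixed $P$, upward induction on $E$. Put $c_G=\sum_{P\le F<G}\ell^P_F\alpha_{FG}$. A vector of the space is determined by its pivot entries, so
$$D\ell^P=(a_P+tb_P)\ell^P+\sum_{\text{pivots }P'>P}c_{P'}\ell^{P'}.$$
Let $E>P$ be a non-pivot and let $g=\ell^P_E$. The entry at $E$ reads
$$g'+\big(a_E-a_P+t(b_E-b_P)\big)g=-c_E+\sum_{P<P'<E}c_{P'}\ell^{P'}_E.$$
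By induction the right side is constant. The rational function $g$ has no complex pole, since $g'$ would have a pole of higher order there. So $g$ is a polynomial.

If $b_E\ne b_P$, a nonzero $g$ would give the left side positive degree, so $g=0$. If $b_E=b_P$, then $\alpha$ vanishes on all pairs of indices between $P$ and $E$, so the right side is zero. Then $g'=(a_P-a_E)g$, and the polynomial $g$ is constant. ∎

**Corollary 3.5.**

*(i) If $Y_0,\dots,Y_d\in\mathcal X$ and $\sum_jt^jY_j(t)\equiv0$, then every $Y_j\equiv0$.*

*(ii) Let $X$ solve a graded system of dimension at most $q$, and let $J=(tw+\kappa)\cdot X$ with $w,\kappa$ constant. If $J^{(j)}(0)=0$ for all $0\le j<N$, then $w\cdot X(0)=0$.*

*Proof.* We use one observation in both parts. If a polynomial vector lies in the $\mathbb R(t)$-span of some constant vectors, then each of its coefficients lies in their real span.

(i) Write all the $Y_j$ in terms of one solution $X$. The space $\{\ell:\ell\cdot X\equiv0\}$ is closed under $D$, so it has a constant basis. Now apply the observation.

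(ii) Let $\ell_j=D^j(tw+\kappa)$, a polynomial vector of degree at most $j+1$. We may assume $\ell_0\ne0$. Let $k\le q$ be maximal such that $\ell_0,\dots,\ell_{k-1}$ are independent over $\mathbb R(t)$. Their span is closed under $D$, so it has a constant basis $e_1,\dots,e_k$. The vector $w$ lies in the real span of this basis.

With $Y=(e_i\cdot X)_i$ we have
$$(J,J',\dots,J^{(k-1)})^\top=A(t)Y(t),$$
where $A$ is a polynomial matrix whose determinant is nonzero and has degree at most $k(k+1)/2$. Each entry on the left vanishes at $0$ to order at least $N-k+1>k(k+1)/2$. Cramer's rule gives $Y(0)=0$, and so $w\cdot X(0)=0$. ∎

*Proof of Theorem 3.1.* Take $\Omega=\mathbb R^r$ in Lemma 3.3. Since $f$ is Lipschitz, Gaussian integration by parts gives
$$\langle\Theta,M(t)\rangle=tJ(t).\tag{3}$$

(a) By (3) and Lemma 3.3, $M(t)/t=t\Gamma(t)+K(t)$, where $\Gamma(t)=\mathbb E[e^{tf}\nabla f\nabla f^\top]$ and both $\Gamma(t)$ and $K(t)$ have entries in $\mathcal X$. Therefore
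$$\det(M(t)/t)=t^r\det\Gamma(t)+\sum_{j<r}t^jY_j(t),$$
with $\det\Gamma(t)$ and all the $Y_j$ in $\mathcal X$. Since $\det\Gamma(0)>0$, Corollary 3.5(i) shows that this entire function is not identically zero. Its zeros are thus discrete.

(b) Suppose a symmetric $\Theta$ is orthogonal to $M_1,\dots,M_N$. As $M(t)=\sum_{p\ge1}t^pM_p/p!$, equation (3) gives $J^{(j)}(0)=0$ for $j<N$. By Corollary 3.5(ii), $\langle\Theta,\Gamma\rangle=w\cdot X(0)=0$. ∎

*Remark.* The orthogonality result of [GGJKK20] holds for all sign-symmetric distributions, but Theorem 3.1 does not. Under the uniform distribution on $[-1,1]^k$, the function $\operatorname{dist}(x_1+\dots+x_k,\mathbb Z)$ is a one-layer ReLU network that is independent of any $k-1$ coordinates.

In Appendix A we make Theorem 3.1(b) quantitative and deduce the following.

**Theorem 3.6.** *There is $\gamma=\gamma(S)=2^{2^{O(S)}}$ with the following property. Let $0<\epsilon\le1/2$, and let $f$ be a $1$-Lipschitz ReLU network of size $S$ with $|f(0)|\le1$. Suppose that $y=f(x)+\xi+\zeta$, where*

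- *$\xi$ is independent of $x$, has mean zero, and satisfies $\|\xi\|_p\le p$ for all $p\ge1$;*
- *$\zeta$ is arbitrary, with $\|\zeta\|_2\le\epsilon^\gamma$.*

*Then $f$ can be learned to error $\epsilon$ from $n\epsilon^{-\gamma}$ samples, using $n^3\epsilon^{-\gamma}$ arithmetic operations and one singular value decomposition. It can also be learned at SQ cost $n^{O(1)}\epsilon^{-\gamma}$.*

If the Lipschitz constant, $|f(0)|$ and the scale of $\xi$ are bounded by $L$ instead, rescaling replaces $\epsilon$ by $\epsilon/L$. The term $\zeta$ covers rounded labels.

## 4 Moment-Matching Families of Neural Networks

### 4.1 A piecewise polynomial link

**Theorem 4.1.** *For every even $K\ge2$ there is a nonconstant, compactly supported, Lipschitz function $\Phi:\mathbb R^4\to[0,1]$ that is $(2K+2,0)$-matching. It is piecewise polynomial of degree at most four, and its law has no atom other than $0$. It is computed by $O(K^2)$ units in four layers, with activations $t^2$, ReLU, $t^2$, ReLU.*

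*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, and put
$$s=|z|^2/2,\qquad\omega=\big(2\operatorname{Re}z_1\bar z_2,\;2\operatorname{Im}z_1\bar z_2,\;|z_1|^2-|z_2|^2\big)/|z|^2.$$
Then $s$ has density $se^{-s}$, and $\omega$ is uniform on the sphere $\mathbb S^2$ and independent of $s$. For $e\in\mathbb S^2$ let $\theta_e=s(1-e\cdot\omega)/2$. This is a quadratic form in $z$. The pair $(s,\theta_e)$ has density $e^{-s}$ on $\{0<\theta<s\}$.

*Step 1: a radial profile.* Let $0<s_0<\dots<s_K$ and $\lambda_0,\dots,\lambda_K>0$ be the nodes and weights of Gauss quadrature for $se^{-s}$. Choose points
$$0<\tau_0<s_0,\qquad s_K<\tau_1<\dots<\tau_{K+1},$$
and let $I=[\tau_0,\tau_1]\cup[\tau_2,\tau_3]\cup\dots\cup[\tau_K,\tau_{K+1}]$. Let $\delta\in(0,1)$ be less than a quarter of the smallest gap among $0$, the $s_i$ and the $\tau_j$. Put $w_j=e^{\tau_j}/\prod_{i\ne j}|\tau_j-\tau_i|$. Divided differences of order $K+1$ annihilate polynomials of degree $K$, so
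$$\sum_j(-1)^jw_j\,p(\tau_j)e^{-\tau_j}=0\qquad(\deg p\le K).\tag{4}$$

We claim that there is a positive, continuous, piecewise linear $g$ with $O(K)$ pieces that equals $1/w_j$ within $\delta$ of each $\tau_j$ and satisfies
$$\int_I\frac{p(s)e^{-s}}{g(s)}\,ds=0\qquad(\deg p\le K,\ \mathbb E\,p(s)=0).\tag{5}$$

Start from a function $g_0$ with all these properties except (5), chosen to equal $1$ within $\delta$ of each $s_i$. Given masses $m_i>0$ and $\eta<\delta$, cut a V-shaped notch into $g_0$ on each interval $[s_i-\eta,s_i+\eta]$, of the depth that raises $\int1/g$ by $m_i$. This depth exists and is continuous in $m_i$, because the integral increases to infinity as the tip of the notch approaches zero.

Let $L_i$ be the Lagrange polynomials of the nodes $s_i$. As $\eta\to0$,
$$e^{s_i}\int_I\frac{L_i(s)e^{-s}}{g(s)}\,ds\longrightarrow c_i+m_i$$
uniformly for bounded $m$, where $c_i$ depends only on $g_0$. Take $A$ so large that every $m_i^*=Ae^{s_i}\lambda_i-c_i$ exceeds $1$. For small $\eta$, Brouwer's theorem gives $m$ with $\|m-m^*\|_\infty\le1$ for which the left side equals $Ae^{s_i}\lambda_i$ for every $i$. Then $\int_Ipe^{-s}/g=A\sum_i\lambda_ip(s_i)=A\,\mathbb E\,p(s)$ whenever $\deg p\le K$. This proves (5).

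*Step 2: the function.* By [BRV15] there is a set $\mathcal E\subset\mathbb S^2$ of $O(K^2)$ distinct points on which every polynomial of degree at most $K$ has the same average as on $\mathbb S^2$. Let $d(s)$ be the signed distance from $s$ to the boundary of $I$, positive inside $I$. For a large constant $B$, define
$$\Phi=\sum_{e\in\mathcal E}\Phi_e,\qquad\Phi_e=\big(\delta-|d(s)-B\,g(s)\,\theta_e|\big)_+.$$
On the support of $\Phi_e$, the variable $s$ is within $\delta$ of $I$, and $\theta_e/s=O(1/B)$. So for large $B$ these supports are compact and pairwise disjoint.

The four layers compute, in turn, $(s,s\omega)$; then $d(s)$ and $g(s)$; then the products $g(s)s$ and $g(s)s\omega$; and finally the $\Phi_e$. A layer of either type can pass a value along using two units.

*Step 3: reduction to radial moments.* Let $P$ be a mean-zero polynomial of degree at most $2K+1$, and let $T$ be bounded. We must show that $\mathbb E[P\,T(\Phi)]=0$. We may assume $T(0)=0$, so that $T(\Phi)=\sum_eT(\Phi_e)$.

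Each $\Phi_e$ is invariant under $z\mapsto e^{i\vartheta}z$, so we may average $P$ over this action. The average is a combination of terms $s^jR(\omega)$, with $R$ a polynomial and $\deg R\le j\le K$. Now $\Phi_e$ depends only on $(s,e\cdot\omega)$. By the Funk–Hecke formula, $e\mapsto\mathbb E[P\,T(\Phi_e)]$ is a polynomial of degree at most $K$ on $\mathbb S^2$. Its average over $\mathcal E$ therefore equals its average over the sphere, which is $\mathbb E[p(s)T(\Phi_e)]$ with $p(s)=\mathbb E[P\mid s]$. The polynomial $p$ has mean zero and degree at most $K$.

*Step 4: the radial moments vanish.* Write $u(s)=p(s)e^{-s}$. Substituting $v=d(s)-Bg(s)\theta$ gives
$$\mathbb E[p(s)T(\Phi_e)]=\frac1B\int_0^\delta T(\delta-v)\,\big(G(v)+G(-v)\big)\,dv,\qquad G(v)=\int_{d(s)>v}\frac{u(s)}{g(s)}\,ds.$$
The same substitution shows that $\Phi$ has no nonzero atom. For $|v|<\delta$ the set $\{d>v\}$ has endpoints $\tau_j+(-1)^jv$, where $1/g=w_j$. Hence
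$$\frac{d}{dv}\big(G(v)+G(-v)\big)=-\sum_j(-1)^jw_j\big(u(\tau_j+v)-u(\tau_j-v)\big).$$
Each translate of $u$ is again $e^{-s}$ times a polynomial of degree at most $K$, so this derivative vanishes by (4). Finally $G(0)=0$ by (5). Thus $G(v)+G(-v)=0$ for all $v\in(0,\delta)$. ∎

### 4.2 Curved activations

**Lemma 4.2.** *Let $\sigma$ be curved, and let $\Phi$ be as in Theorem 4.1. There are $\sigma$-networks $\Phi_j$, with $O(K^2)$ units and at most nine hidden layers, that converge pointwise to $\Phi$. They are uniformly bounded and uniformly Lipschitz on $\mathbb R^4$.*

*Proof.* Choose $t_0$ near which $\sigma$ is $C^2$, with $\sigma'(t_0)\sigma''(t_0)\ne0$. As $\eta\to0$, the functions
$$\mathrm{id}_\eta(x)=\frac{\sigma(t_0+\eta x)-\sigma(t_0)}{\eta\,\sigma'(t_0)},\qquad\mathrm{sq}_\eta(x)=\frac{\sigma(t_0+\eta x)+\sigma(t_0-\eta x)-2\sigma(t_0)}{\eta^2\sigma''(t_0)}$$
converge to $x$ and $x^2$ in $C^1$ on compact sets. The $\mathrm{id}_\eta$ are uniformly Lipschitz on $\mathbb R$.

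Next we approximate ReLU. In case (R), let $c_\pm$ be the two limits. Then
$$\frac{\eta\,\sigma(x/\eta)-c_-\,\mathrm{id}_\eta(x)}{c_+-c_-}$$
converges to $x_+$ and is uniformly Lipschitz on $\mathbb R$.

In case (S), normalize the limits of $\sigma$ to be $0$ at $-\infty$ and $1$ at $+\infty$. Then $x\,\sigma(x/\eta)$ converges to $x_+$. It is uniformly Lipschitz because $\sigma(t)$ and $t\sigma'(t)$ are bounded. For fixed $\eta$, two layers approximate it in Lipschitz norm on any given compact interval. The first computes $\mathrm{id}_{\eta'}(x)$ and $\sigma(x/\eta)$. The second multiplies them using $4ab=(a+b)^2-(a-b)^2$.

Choose $R$ such that the support of $\Phi$ lies in $(-R,R)^4$. Then $\Phi$ is unchanged if each coordinate first passes through $x\mapsto(x+R)_+-(x-R)_+-R$. We approximate this map by networks that are uniformly bounded and uniformly Lipschitz on all of $\mathbb R$. In case (R), the ReLU approximation already does this, since a difference of two translates of a Lipschitz function is bounded. In case (S), first apply $\mathrm{id}_\eta$, whose range is bounded, and then use a ReLU approximation that is accurate on that range.

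After this stage all values lie in a fixed compact set. So we can replace every remaining unit by its approximation while keeping the Lipschitz constants bounded. This uses five hidden layers in case (R) and nine in case (S). ∎

For the sigmoid, a different link survives approximation even when the labels are exact.

**Lemma 4.3.** *For every $k$ there are sigmoid networks $\Phi_j$ on $\mathbb R^{2k}$, with four hidden layers and $O(k)$ units, that are $(k,\mu_j)$-matching with $\mu_j\to0$. They are uniformly Lipschitz and converge pointwise to a function of positive variance.*

*Proof.* Split $z$ into blocks $z^{(1)},\dots,z^{(k)}\in\mathbb R^2$, and let
$$\Phi(z)=\operatorname{dist}\Big(\sum_{i=1}^ke^{-|z^{(i)}|^2/2},\ \mathbb Z\Big).$$
The summands are independent and uniform on $[0,1]$. So $\Phi$ is uniform on $[0,1/2]$ and independent of any $k-1$ blocks. In particular it is $(k,0)$-matching.

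The first layer uses $\mathrm{sq}_\eta$ with $t_0=-1$. The function $\mathrm{sq}_1$ is even, Lipschitz, increasing on $[0,\infty)$, and asymptotic to $x^2$ at $0$. By scaling, $|\mathrm{sq}_\eta'|\le C\sqrt{\mathrm{sq}_\eta}$ for all $\eta$.

The second layer uses $v\mapsto e^A\sigma(-A-v/2)$. On $v\ge0$ this tends to $e^{-v/2}$ in $C^1$ as $A\to\infty$, and both it and its derivative are bounded by $e^{-v/2}$. So the approximate summands lie in $[0,1]$ and are uniformly Lipschitz.

On $[0,k]$ the function $\operatorname{dist}(\cdot,\mathbb Z)$ is a combination of $2k$ ReLUs. We approximate these with two more layers, as in Lemma 4.2.

Let $O$ be the open set where $z\neq0$ and the sum is not an integer. It has full measure. On $O$ we have $\nabla\Phi\ne0$, and $\Phi_j\to\Phi$ locally in $C^1$. Let $\chi$ be continuous and supported in a small box in $O$ on which some $\partial_i\Phi$ does not vanish. Changing the variable $z_i$ to $\Phi_j(z)$ shows that the images of the measure $\chi\,dz$ under $\Phi_j$ converge in total variation to its image under $\Phi$. Such functions $\chi$ span a dense subspace of $L^1(dz)$, and taking images does not increase total variation. So the same convergence holds for $\chi=h_\alpha\varphi$, which gives $\mu_j\to0$. ∎

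### 4.3 One-layer ReLU networks

**Lemma 4.4.** *For every $K\ge1$ there is a nonempty set $Z$ of $O(K)$ distinct reals, each of magnitude $O(\sqrt K)$, with $\sum_{\beta\in Z}\varphi^{(j)}(\beta)=0$ for $1\le j\le K$.*

*Proof.* Let $L=CK$ for a large absolute integer $C$, and let $Z_0=\{i/\sqrt L:|i|\le L\}$. Write $B$ for any quantity bounded by $\exp(O(\sqrt{KL}))$, with a constant independent of $C$. Cauchy's estimate for the Hermite generating function gives
$$|h_j(z)|\le\exp\big(\sqrt{K+2}\,|z|+(K+2)/2\big)\qquad(z\in\mathbb C,\ j\le K+2).$$
By shifting the contour, the Fourier transform of $h_ih_j\varphi$ at $\xi$ is at most $\exp(-\xi^2/2+O(\sqrt K|\xi|+K))$ in absolute value. Apply Poisson summation, and use the bound on $h_j$ for the omitted points $|\beta|>\sqrt L$. This gives
$$\Big|L^{-1/2}\sum_{\beta\in Z_0}(h_ih_j\varphi)(\beta)-\mathbf 1_{i=j}\Big|\le Be^{-L/2}\qquad(0\le i,j\le K+1).\tag{6}$$

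For $c\in\mathbb R^K$ with $\|c\|_\infty\le e^{-L/4}$, put $P_c=\sum_{j=1}^Kc_jh_{j+1}$ and
$$H_j(c)=-\frac1{\sqrt{L(j+1)}}\sum_{\beta\in Z_0}(h_j\varphi)\big(\beta+P_c(\beta)\big).$$
We have $|P_c|\le Be^{-L/4}$ on $Z_0$, and $(h_j\varphi)'=-\sqrt{j+1}\,h_{j+1}\varphi$. Taylor's theorem and (6) give $|H_j(c)-c_j|\le Be^{-L/2}$, which is at most $e^{-L/4}$ for large $C$. So $H$ has a zero $c$.

Take $Z=\{\beta+P_c(\beta):\beta\in Z_0\}$. For large $C$ each point moves by less than half the spacing, so the points are distinct. The lemma follows because $\varphi^{(j)}$ is a multiple of $h_j\varphi$. ∎

## 5 SQ Lower Bounds

The following lemma is proved in Appendix B.

**Lemma 5.1.** *For all $r,k$ there is $C$ such that the following holds for $n\ge C$. Let $\Phi:\mathbb R^r\to[-1,1]$ be $(k,\mu)$-matching with $\operatorname{Var}\Phi\ge2\epsilon^2$. Consider the functions $\Phi(Wx)$, where $W\in\mathbb R^{r\times n}$ has orthonormal rows. Any SQ algorithm that learns them to error $\epsilon$ from exact labels satisfies*
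$$\frac Q\tau+\frac4{\epsilon^2}\ge\frac1{C(\mu^{1/3}+n^{-k/4})}.$$

**Theorem 5.2.** *Let $\sigma$ be curved and let $S$ be sufficiently large. There is $\epsilon>0$ such that the following holds for all large $n$. Let $\mathcal C$ be the class of $1$-Lipschitz $\sigma$-networks $\mathbb R^n\to[-1,1]$ with at most $S$ units and at most nine hidden layers.*

*(a) For every $\Delta\in(0,\epsilon]$, learning $\mathcal C$ to error $\epsilon$ from labels rounded to the nearest multiple of $\Delta$ has SQ cost $n^{\Omega(\sqrt S)}$.*

*(b) If $\sigma$ is the sigmoid, the cost is $n^{\Omega(S)}$, even with exact labels and four hidden layers.*

*Proof.* (a) Take $\Phi$ and $\Phi_j$ from Lemma 4.2 with $K=\Theta(\sqrt S)$, and put $k=2K+2$. Scale them by a common constant so that the $\Phi_j$ are $1$-Lipschitz and bounded by $1/2$. Let $\epsilon=\sqrt{\operatorname{Var}\Phi}/5$.

Let $Y_j$ and $Y$ be the roundings of $\Phi_j$ and $\Phi$. The only atom of $\Phi$ is $0$, where rounding is continuous. Hence $\mathbb P[Y_j\ne Y]\to0$. Since $Y$ is a function of $\Phi$, it is $(k,0)$-matching. By Cauchy–Schwarz, $Y_j$ is $(k,\mu_j)$-matching with $\mu_j\to0$.

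Given $n$ and $\Delta$, fix $j$ with $\mu_j\le n^{-k}$ and $\|\Phi_j-\Phi\|_2\le\epsilon/2$. Then $\operatorname{Var}Y_j\ge16\epsilon^2$. A hypothesis within $\epsilon$ of $\Phi_j(Wx)$ is within $2\epsilon$ of $Y_j(Wx)$. Lemma 5.1, applied to $Y_j$ with error $2\epsilon$, gives cost $\Omega(n^{k/4})$.

(b) Rescale the networks of Lemma 4.3, with $k=\Theta(S)$, to be $1$-Lipschitz. Their variances converge to a positive limit. Apply Lemma 5.1 to $\Phi_j$ with $j$ so large that $\mu_j\le n^{-k}$. ∎

Theorems 3.6 and 5.2 together give Theorem 1.1. If a network may use both ReLUs and squares, Lemma 5.1 applies directly to Theorem 4.1. In that case the labels are exact and the weights are bounded independently of $n$.

**Theorem 5.3.** *Fix a sufficiently large $m$. Consider $1$-Lipschitz networks $\sum_{i\le m}a_i(w_i\cdot x+b_i)_+$ with $|w_i|=1$, $|a_i|\le2$ and $|b_i|=O(\sqrt m)$. For all large $n$, learning them to error $n^{-2}$ from exact labels has SQ cost $n^{\Omega(m)}$.*

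*Proof.* Let $K=4k=\Theta(m)$, take $Z$ from Lemma 4.4, and put $\delta=1/n$. Define
$$\Phi(z)=\sum_{\beta\in Z}(\delta-|z-\beta|)_+.$$
Each summand uses three ReLUs. For large $n$ the summands have disjoint supports, so $\Phi$ is $1$-Lipschitz. For $1\le j<k$ and $|T|\le1$,
$$|\mathbb E[h_j\,T(\Phi)]|=\frac1{\sqrt{j!}}\Big|\int_{-\delta}^\delta\big(T(\delta-|v|)-T(0)\big)\sum_{\beta\in Z}\varphi^{(j)}(\beta+v)\,dv\Big|.$$
The inner sum vanishes to order at least $K-j+1$ at $v=0$. So $\Phi$ is $(k,O_m(n^{-3k}))$-matching. Also $\operatorname{Var}\Phi=\Theta_m(n^{-3})\ge2n^{-4}$. Lemma 5.1 gives $Q/\tau+4n^4=\Omega_m(n^{k/4})$, which proves the claim once $k>16$. ∎

In particular, no SQ algorithm learns these networks at cost $C(m)\cdot\operatorname{poly}(n,1/\epsilon)$.

## A Bounding the signal under the Gaussian

We use the following consequence of [JPT13, Theorem 1].

**Fact A.1.** *Let a nonempty compact subset of $\mathbb R^v$, $v\ge2$, be defined by $l$ polynomial equations and weak inequalities, and let $P$ be a further polynomial. Suppose all these polynomials have degree at most an even number $d$, and integer coefficients bounded by $H\ge2v+2l$. If the minimum of $P$ on the set is positive, then it is at least $(16Hd^v)^{-v2^vd^v}$.*

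**Lemma A.2.** *There is $\gamma_1=2^{2^{O(S)}}$ with the following property. Let $f$ be as in Theorem 3.6, let $u$ be a unit vector, and let $0<\delta\le1/2$. If $u^\top\Gamma u\ge\delta$, then $|u^\top M_pu|\ge\delta^{\gamma_1}$ for some $p\le N$.*

*Proof.* Restrict to $U\cong\mathbb R^r$ and replace $u$ by its projection. Let $R\ge\max(2/\delta,10r)$ be an integer. Apply Lemma 3.3 with $\Theta=uu^\top$ and $\Omega=[-R,R]^r$. The numbers $b_F,\alpha_{FE},w_F,\kappa_F,X_F(0)$ are at most $1$ in absolute value, and $|a_F|\le1+2\sqrt rR\le R^2$. Also
$$w\cdot X(0)\ge\delta-2re^{-R^2/2}\ge1/R.$$

Now regard these numbers, at most $6q^2$ in all, as free variables. Consider the compact set on which every variable lies in $[-R^2,R^2]$ and
$$\alpha_{FE}^2(\alpha_{FE}^2-b_F+b_E)=0\ \text{ for all }F,E,\qquad R\,w\cdot X(0)\ge1.$$
Each point of this set defines a graded system together with an initial condition. Each derivative
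$$J^{(j)}(0)=\big(D^j(tw+\kappa)\big)(0)\cdot X(0),\qquad j<N,$$
is an integer polynomial in the variables, of degree at most $N+1$ and with coefficients $N^{O(N)}$. By Corollary 3.5(ii), $\sum_{j<N}J^{(j)}(0)^2$ is positive on the set. Fact A.1 therefore gives
$$\max_{j<N}|J^{(j)}(0)|\ge R^{-\gamma_0},$$
where $\gamma_0=2^{2^{O(S)}}$ does not depend on $R$. We may assume $\gamma_0\ge N$.

For our network, $J^{(j)}(0)=\mathbb E[f^j(u\cdot\nabla f)(u\cdot z)\mathbf 1_\Omega]$. Without the indicator, this expectation equals $u^\top M_{j+1}u/(j+1)$. Since $|f(z)|\le1+|z|$, Cauchy–Schwarz bounds the difference by $N^{O(N)}e^{-R^2/4}$. Take $R=\lceil\max(2/\delta,C\gamma_0^2)\rceil$ for a large absolute constant $C$. The difference is then at most $R^{-\gamma_0}/2$, and the lemma follows with $\gamma_1=O(\gamma_0\log\gamma_0)$. ∎

*Proof of Theorem 3.6.* Put $r=\min(S+1,n)$, $\delta=\epsilon^2/(16r)$ and $y_0=f(x)+\xi$. By independence,
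$$\tilde M_p:=\mathbb E[y_0^p(xx^\top-I)]=\sum_{j=1}^p\binom pj\mathbb E[\xi^{p-j}]\,M_j.$$
This relation is unitriangular, with entries at most $(2N)^N$. So there is $C_S=2^{2^{O(S)}}$ such that
$$\max_{p\le N}|M_pu|\le C_S\max_{p\le N}|\tilde M_pu|\quad\text{for every }u.$$
Let $\eta=\delta^{\gamma_1}/(4C_S\sqrt N)$.

*Estimating the matrices.* Let $\bar y$ be $y$ clipped to $[-B,B]$. For $1\le p\le N$,
$$\|\bar y^p-y_0^p\|_2\le NB^N\|\zeta\|_2+\|y_0^{p+1}\|_2/B.$$
This is at most $\eta/4$ for a suitable $B=2^{2^{O(S)}}/\eta$, provided $\gamma$ is large enough. Hence $\mathbb E[\bar y^p(xx^\top-I)]$ is within $\eta/2$ of $\tilde M_p$ in operator norm.

Let $\hat M_p$ be the empirical mean of $\bar y^p(xx^\top-I)$. For a unit vector $u$, the variable $\bar y^p((u\cdot x)^2-1)$ has subexponential norm $O(B^N)$. Apply Bernstein's inequality on a net of the sphere. With $O((n+\log N)B^{2N}/\eta^2)$ samples, we get $\|\hat M_p-\tilde M_p\|\le\eta$ for all $p\le N$, with probability at least $0.9$.

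*The spectral step.* Stack the $\hat M_p$ into an $Nn\times n$ matrix, and let $V$ be the span of its top $r$ right singular vectors. The stack of the $\tilde M_p$ has rank at most $r$ and lies within $\sqrt N\eta$ of this matrix. So every unit $u\perp V$ satisfies $|\tilde M_pu|\le2\sqrt N\eta$, and hence $|M_pu|<\delta^{\gamma_1}$, for all $p\le N$. Lemma A.2 gives $u^\top\Gamma u<\delta$.

Let $f_V=\mathbb E[f\mid P_Vx]$. Since $\Gamma$ has rank at most $r$, the Gaussian Poincaré inequality yields
$$\|f-f_V\|_2^2\le\mathbb E|P_{V^\perp}\nabla f|^2\le r\delta=\epsilon^2/16.$$

*Regression on $V$.* The function $f_V$ is $1$-Lipschitz. It is therefore within $\epsilon/4$ of its Hermite truncation at degree $d=\lceil16/\epsilon^2\rceil$, which has at most $(d+1)^r$ coefficients. Estimate them by the empirical means of $\bar y\,h_\alpha(P_Vx)$ on $m$ fresh samples. By Bessel's inequality, the bias has Euclidean norm at most $\|\bar y-y_0\|_2\le\epsilon/4$. The total variance is at most $(d+1)^rB^2/m$. So $m=O((d+1)^rB^2/\epsilon^2)$ makes the sampling error at most $\epsilon/4$ with probability at least $0.9$. The four errors sum to at most $\epsilon$.

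Apart from the powers of $n$, every quantity above is at most $\epsilon^{-2^{2^{O(S)}}}$. This gives the sample and time bounds.

For the SQ version, note that each statistic has the form $\bar y^p\chi(x)$ with $\|\chi\|_2\le\sqrt2$. Clipping $\chi$ at level $A$ changes the expectation by at most $2B^N/A$. So bounded queries of tolerance $n^{-O(1)}\epsilon^{2^{2^{O(S)}}}$ give every matrix entry to within $\eta/(2n)$, and every Hermite coefficient to the required accuracy. ∎

## B SQ lower bound for moment-matching functions

*Proof of Lemma 5.1.* Constants may depend on $r$ and $k$. Let $W$ be uniformly random, and let $\mathcal D_W$ be the law of $(x,\Phi(Wx))$. Let $\mathcal D_0$ be the product of its two marginals, which does not depend on $W$. We claim that every query $\psi$ satisfies
$$\mathbb E_W|\mathcal D_W\psi-\mathcal D_0\psi|\le\lambda:=C'(\mu^{1/3}+n^{-k/4}).\tag{7}$$
It suffices to bound the total variation norm of $\pi=\mathbb E_W[\varsigma(W)(\mathcal D_W-\mathcal D_0)]$ for an arbitrary sign function $\varsigma$. For this we may test against continuous $\psi$ with $|\psi|\le1$.

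Expand $\psi(x,y)=\sum_j\langle\Psi_j(y),H_j(x)\rangle$ in normalized Hermite tensors, so that $\sum_j\|\Psi_j(y)\|^2\le1$. Put $Z_j(y)=\mathbb E[H_j(z)\mid\Phi(z)=y]$. Then $\mathbb E\|Z_j\|^2\le(j+1)^r$. For $1\le j<k$, the inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ gives $\mathbb E\|Z_j\|^2=O(\mu^{2/3})$.

Let $\psi_\rho$ be the Ornstein–Uhlenbeck smoothing of $\psi$ in $x$, with $\rho<1$. Then we have the absolutely convergent expansion
$$\pi(\psi_\rho)=\sum_{j\ge1}\rho^j\,\mathbb E_y\big\langle\Psi_j(y),\ \mathbb E_W[\varsigma(W)(W^\top)^{\otimes j}]\,Z_j(y)\big\rangle.$$
Let $W'$ be an independent copy of $W$, and put $R=WW'^\top$. By Cauchy–Schwarz,
$$\pi(\psi_\rho)^2\le\sum_{j\ge1}\mathbb E\|Z_j\|^2\cdot\mathbb E\|R\|^j\le O(\mu^{2/3})+O\Big(\mathbb E\frac{\|R\|^k}{(1-\|R\|)^{r+1}}\Big).$$

Each entry of $R$ is distributed as a coordinate of a random unit vector, so $\mathbb E\|R\|^{2k}=O(n^{-k})$. The matrix $R$ has density proportional to $\det(I-RR^\top)^{(n-2r-1)/2}$ on $\{\|R\|<1\}$ [Eat89, Chapter 7]. By Laplace's method, the normalizing constant is asymptotic to $(2\pi/n)^{r^2/2}$. Hence every fixed negative moment of $\det(I-RR^\top)$ is bounded for large $n$. As $\det(I-RR^\top)\le2(1-\|R\|)$, Cauchy–Schwarz bounds the last expectation by $O(n^{-k/2})$. Letting $\rho\to1$ proves (7).

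Now let the oracle answer with $\mathcal D_0\psi$ whenever that answer is valid. Fix the algorithm's random bits and run it on the answers $\mathcal D_0\psi$. This produces $Q$ queries and a hypothesis $\hat f$ that do not depend on $W$. We may clip $\hat f$ to $[-1,1]$.

By (7) and Markov's inequality, some answer is invalid for $\mathcal D_W$ with probability at most $Q\lambda/\tau$. The function $(\hat f(x)-y)^2/4$ has expectation at least $\epsilon^2/2$ under $\mathcal D_0$. If $\hat f$ is within $\epsilon$ of $\Phi(Wx)$, its expectation under $\mathcal D_W$ is at most $\epsilon^2/4$. By (7), this happens with probability at most $4\lambda/\epsilon^2$. Therefore $2/3\le\lambda(Q/\tau+4/\epsilon^2)$. ∎
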